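\documentclass[aps,pre,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\title{Universality and self-averaging of the entropy of diffuse Nash equilibria\\ in two-player games with continuous random payoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider $N\times N$ bimatrix games whose payoff pairs are independent and identically distributed, with finite fourth moments, an almost everywhere continuous density and bounded marginal densities. We prove that the entropy $N^{-1}\ln{\cal N}$ of exact Nash equilibria is self-averaging. For diffuse equilibria, in which no single strategy carries a finite share of the Euclidean norm, the entropy is also universal. Up to $o(1)$ it equals the quenched entropy of all equilibria of the Gaussian game with the same correlation $\kappa\in(-1,1)$. Both statements extend to the spectrum resolved by payoffs, support size and self-overlap. The main step converts exponentially many approximate equilibria into exact ones with no loss in the exponent. At $\kappa=0$ the entropy is bounded away from zero, so that, for example, games with independent uniform payoffs have exponentially many equilibria with high probability. We do not evaluate the entropy or prove that it converges.
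\end{abstract}

\maketitle

A game with many strategies may have a great many Nash equilibria, and the equilibrium concept does not say which of them will be played. Berg and Weigt \cite{BW} proposed a statistical answer: draw the payoffs at random, count the equilibria with given characteristics, and regard the most numerous ones as typical. For this to predict anything, the count must be essentially the same in almost every game of the ensemble. It must also depend on a few parameters of the payoff distribution, and not on its detailed shape. Both properties are taken for granted in the statistical mechanics of games \cite{BW,Berg}.

Let the players $X$ and $Y$ have $N\times N$ payoff matrices $A=(a_{ij})$ and $B=(b_{ij})$. We normalize the mixed strategies $x,y\ge0$ to Euclidean length $|x|=|y|=1$. They form a Nash equilibrium (NE) with supports $I,J$ if, for some numbers $u,v$,
\begin{equation}\label{NE}
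\begin{aligned}
(Ay)_i&=u\quad(i\in I),&\qquad (Ay)_i&\le u\quad(i\notin I),\\
(B^Tx)_j&=v\quad(j\in J),&\qquad (B^Tx)_j&\le v\quad(j\notin J).
\end{aligned}
\end{equation}
If the payoffs have a density, then almost surely $|I|=|J|$ and each support pair carries at most one NE \cite{vS}. The number of NE thus lies between $1$ and $4^N$.

For Gaussian payoffs the annealed entropy was calculated in \cite{BW} and, for uncorrelated payoffs, established by McLennan and Berg \cite{MB}. Berg \cite{Berg} obtained the quenched entropy by the replica method and found a smaller value. Roberts \cite{Rob} computed expected numbers for Cauchy payoffs. For zero-sum games, limit laws common to Gaussian and sign entries are given in \cite{Zhou}. In other random landscapes, the typical number of critical points or equilibria has been found rigorously when the second moment matches the first \cite{Subag,Kiv}. Recent work on non-Gaussian spin glasses concerns annealed counts \cite{CLS,Kim}, and \cite{Kim} shows that localized configurations can spoil their universality. To our knowledge, neither self-averaging nor universality has been proved for the typical number of mixed NE.

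In this paper we prove both, the second for diffuse NE. Let the pairs $(a_{ij},b_{ij})$ be independent copies of a pair with zero means, unit variances and correlation $\kappa$. We call its law {\it admissible} if it has finite fourth moments, a joint density that is continuous almost everywhere, and bounded marginal densities. This forces $|\kappa|<1$. The Gaussian ensembles of \cite{BW} with $|\kappa|<1$ are admissible, and so are independent uniform or exponential payoffs after centring and scaling.

The {\it type} of a NE is
\[
\tau=(p,u,v,m_x,m_y),\qquad p=|I|/N,\quad m_x=N^{-1/2}\sum_ix_i,\quad m_y=N^{-1/2}\sum_jy_j .
\]
It determines the observables of \cite{BW}. In the units used there, the payoffs are $u/m_y$ and $v/m_x$, and the self-overlaps are $m_x^{-2}$ and $m_y^{-2}$.

Fix any sequence $\eta_N\to0$ with $\sqrt N\eta_N\to\infty$, and call $(x,y)$ {\it diffuse} if all its coordinates are at most $\eta_N$. The mean-field calculations assume coordinates of order $N^{-1/2}$, whereas $\eta_N$ may decay as slowly as we like. For a game $G$ and a set $O\subset\R^5$ let
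\[
S(G,O)=N^{-1}\ln\max\{1,\ \#\mbox{NE of $G$ with type in $O$}\}.
\]
Let $S^d(G,O)$ be the same quantity for diffuse NE. We omit $O$ when $O=\R^5$, and write $O^\epsilon$ for the $\epsilon$-neighbourhood of $O$. ``W.h.p.'' means with probability tending to one as $N\to\infty$.

\head{Theorem 1.} {\it Let $G$ and $G'$ be games with admissible laws and the same $\kappa$, coupled in any way, and let $\epsilon>0$. W.h.p.\ the following hold simultaneously for all $O\subset\R^5$.

(a) $S^d(G',O^\epsilon)\ge S^d(G,O)-\epsilon$.

(b) If $G$ is Gaussian, then $S^d(G',O^\epsilon)\ge S(G,O)-\epsilon$.

(c) If $G$ and $G'$ have the same law, then $S(G',O^\epsilon)\ge S(G,O)-\epsilon$.}

\medskip
The roles of the games in (a) and (c) can be exchanged, so these parts say that two spectra agree to any fixed accuracy. Taking independent games and $O=\R^5$ gives the following.

\head{Corollary 2.} {\it Let $\bar S_N(\kappa)$ be the mean of $S$ in the Gaussian ensemble. For every admissible law with correlation $\kappa$,
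\[
S(G)-\E S(G)\to0\qquad\mbox{and}\qquad S^d(G)-\bar S_N(\kappa)\to0
\]
in probability. In particular, up to $o(1)$, Gaussian payoffs minimize the total entropy among admissible laws with given $\kappa$.}

\medskip
The replica calculation predicts a positive entropy for all $\kappa>-1$. To show that the statements above are not about a vanishing quantity, we verify one case at the end of the paper.

\head{Proposition 3.} {\it $\liminf\bar S_N(0)>0$. Hence there is $c>0$ such that, for every admissible law with $\kappa=0$, the game has at least $e^{cN}$ NE w.h.p.}

\medskip
The difficulty is that NE are created and destroyed by arbitrarily small changes of the payoffs, so concentration inequalities and Lindeberg's replacement method \cite{Cha} do not apply to their number. We apply these methods to approximate equilibria, and then recover exact ones. To do so we withhold a small random set of the conditions (\ref{NE}). Approximate equilibria can then be replaced by polytopes on which all other conditions hold exactly. The withheld conditions are restored one at a time, each slicing all the polytopes by a random hyperplane. Adding constraints one at a time follows work on the perceptron by Talagrand \cite{Tal} and by Nakajima and Sun \cite{NS}. The new requirement here is to impose exact equalities, at a cost per constraint that does not grow with $N$.

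We use the following standard facts. Throughout, $c$ and $C$ denote positive constants independent of $N$.

\begin{itemize}
\item[(F1)] An $N\times N$ matrix with i.i.d.\ centred entries of variance $\sigma^2$ and finite fourth moment has norm at most $3\sigma\sqrt N$ w.h.p.\ \cite{YBK}.
\item[(F2)] If a random vector has independent coordinates with densities at most $K$, its orthogonal projection onto any $d$-dimensional subspace has density at most $(CK)^d$ \cite{RV}.
\item[(F3)] The Gaussian measure of an intersection of symmetric slabs is at least the product of their measures \cite{Sid}.
\item[(F4)] Let $f$ be entire and $\Lambda\ge1$. Suppose that $|f(z)|\le e^\Lambda$ for $|z|\le20L$, and that $|f|\ge e^{-\Lambda}$ somewhere in $[-L,L]$. For $0<\beta\le1/2$, one has $|f|\ge\beta^{C\Lambda}$ on $[-L,L]$ outside a set of length $\beta L$. This is the minimum modulus theorem \cite[Ch.~I, Thm.~11]{Lev}.
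\end{itemize}

As a starting point we define approximate equilibria. A {\it configuration} $(I,J,x,y,u,v)$ has $|I|=|J|$ and nonnegative unit vectors $x,y$ vanishing outside $I,J$. Its row residuals are $(Ay)_i-u$ for $i\in I$ and $((Ay)_i-u)_+$ for $i\notin I$. Its column residuals are defined likewise. Its {\it error} is the larger of the norms of the two residual vectors, divided by $\sqrt N$. A $\delta$-{\it equilibrium} is a configuration with error at most $\delta$.

Fix $s>0$ and a type $\tau$. Let ${\cal A}_\delta$ be the event that at least $e^{(s-\delta)N}$ support pairs carry a $\delta$-equilibrium with type within $\delta$ of $\tau$. Along a given subsequence of sizes $N$, we call $(s,\tau)$ {\it abundant} if ${\cal A}_\delta$ holds w.h.p.\ for every $\delta>0$. We call it {\it flatly abundant} if, in addition, the coordinates of $x$ and $y$ can be bounded by $K_\delta/\sqrt N$. Since $s>0$, the support fraction $p$ of an abundant type is positive. Theorem 1 rests on two statements.

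\head{Proposition 4.} {\it Suppose that an admissible law has $\liminf\PP({\cal A}_\delta)>0$ for every $\delta>0$. Then $(s,\tau)$ is abundant for this law. If the law is Gaussian, or if the hypothesis holds with diffuse $\delta$-equilibria, then $(s,\tau)$ is flatly abundant for every admissible law with the same $\kappa$.}

\head{Proposition 5.} {\it If $(s,\tau)$ is abundant for an admissible law and $\epsilon>0$, then w.h.p.\ there are at least $e^{(s-\epsilon)N}$ exact NE with type within $\epsilon$ of $\tau$. If $(s,\tau)$ is flatly abundant, these NE can be taken diffuse.}

\head{Proof of Theorem 1.} Suppose that one of the assertions fails with probability bounded below along a subsequence. On the failure event choose an offending set $O$, and let $s_N\ge\epsilon$ be the entropy of $G$ in $O$. For small $p_0$, at most $e^{\epsilon N/2}$ NE have $p<p_0$. By (F1), the others have $|u|,|v|\le3/\sqrt{p_0}$. Hence there is $\tau_N\in O$, in a fixed compact set, such that $e^{(s_N-o(1))N}$ of the counted NE have type within $1/N$ of $\tau_N$.

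The laws of $(s_N,\tau_N)$ on the failure event have a nonzero subsequential limit. Take $(s,\tau)$ in its support. Then $G$ satisfies the hypothesis of Proposition 4. Yet, with probability bounded below, $G'$ has at most $e^{(s-\epsilon/2)N}$ NE of the required kind within $\epsilon/2$ of $\tau$. This contradicts Propositions 4 and 5. \done

\head{Proof of Proposition 4.} Call a law {\it tame} if it is the image of the standard Gaussian law on $\R^2$ under a Lipschitz map. Every admissible law is such an image under a measurable map. Approximate this map in $L^2$ by a Lipschitz one, and correct the first two moments by an affine map. By (F1), this couples the game to a tame game with the same $\kappa$ whose matrices differ from $A,B$ by at most $\delta\sqrt N$ in norm w.h.p. Such a change alters errors by at most $\delta$.

Suppose that a tame game with Lipschitz constant $\Lambda$ has some property with probability at least $e^{-hN}$. By Gaussian concentration, it is w.h.p.\ within Frobenius distance $2\Lambda\sqrt{hN}$ of a game with that property. We call this {\it boosting}. Coupling and boosting prove the first assertion.

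For the second assertion we separate off the large coordinates. Fix a set $E$ of rows and a set $E'$ of columns. Fix vectors $\bar x,\bar y\ge0$ supported on them, with unit directions $e,e'$; the direction of a zero vector is taken to be zero. Let ${\cal C}$ be a deterministic class of configurations with $I\supset E$, $J\supset E'$, bounded $u,v$, and
\[
x=\bar x+x^\circ,\qquad y=\bar y+y^\circ .
\]
Here $x^\circ,y^\circ$ vanish on $E,E'$ and have coordinates at most $K/\sqrt N$, with $K\ge1$. For the moment we require only $|x|,|y|\le2$. The {\it reduced error} is defined like the error, with the residuals on $E$ replaced by the single number $e^TAy^\circ$, and those on $E'$ by $x^{\circ T}Be'$.

\smallskip\noindent{\it Claim.} Fix $K$ and a small $\delta$, and suppose that $\|e\|_\infty,\|e'\|_\infty\to0$. Suppose that in one tame game, w.h.p., $e^{(s-\delta)N}$ support pairs carry a member of ${\cal C}$ with reduced error at most $\delta$. Then in any tame game with the same $\kappa$, w.h.p., $e^{(s-C\delta)N}$ pairs carry one with reduced error at most $C\sqrt\delta$. The constant $C$ does not depend on $K$, $\delta$ or the tame laws.

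\smallskip
To prove the claim, let $T\to\infty$ slowly. Take the function equal to $z_+^2$ for $z\le T$ and continued along its tangent beyond $T$. Let $\psi$ be its convolution with a smooth probability density on $[0,\delta]$. Then $\psi$ is nondecreasing, $\psi(z)\le z_+^2$, and $\psi(z)\ge(z-\delta)_+^2$ for $z\le T$. Its first three derivatives are $O(T)$. Define
\[
H=\sum_{i\notin E}\psi\big((Ay)_i-u\big)+\sum_{i\in I\setminus E}\psi\big(u-(Ay)_i\big)+N\sum_\pm\psi\Big(\pm\frac{e^TAy^\circ}{\sqrt N}\Big)+(\mbox{the same for }B).
\]
For each support pair choose a $\delta$-net of its members of ${\cal C}$, of size at most $e^{MN}$ with $M=M(\delta)$. Put $L=M/\delta$ and
\[
F=\ln\sum_{(I,J)}\Big(\sum_{\rm net}e^{-LH/\delta}\Big)^{1/L}.
\]
In the first game, $e^{(s-\delta)N}$ pairs have a net point with $H\le C\delta^2N$. Thus $F\ge(s-C\delta)N$ w.h.p.

Let $d_{ij}=K(N^{-1/2}+e_i+e'_j)$. The derivatives of $H$ of order $r\le3$ with respect to $(a_{ij},b_{ij})$ are uniformly $O((Td_{ij})^r)$, and hence so are those of $F$. Since $\sum d_{ij}^3=o(N)$, we may choose $T$ with $T^3\sum d_{ij}^3=o(N)$. Replace the payoff pairs one at a time and expand to third order. The mean of any smooth test function of $F/N$ changes by $o(1)$ in total. So $F\ge(s-C\delta)N$ w.h.p.\ in the second game too.

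Each term of the outer sum is at most $e^{\delta N-\min H/\delta}$, and there are at most $4^N$ terms. Therefore $e^{(s-C\delta)N}$ pairs have a net point with $H\le2\delta N$. Such a point has reduced error at most $C\sqrt\delta$ if we ignore the residuals of modulus larger than $T$. There are only $O(N/T^2)=o(N)$ of these.

By pigeonholing, there are deterministic sets of $o(N)$ rows and columns, outside $E$ and $E'$, with the following property. With probability $e^{-o(N)}$, we have $\|A\|,\|B\|\le3\sqrt N$, and these sets contain all ignored residuals for $e^{(s-C\delta)N}$ pairs. Resample these rows and columns, which preserves the law of the game. The vectors $x,y$ have norm $o(1)$ on them, so all other residuals change by $o(\sqrt N)$ in norm. The residuals of the resampled rows and columns have expected squared norm $o(N)$. By Markov's inequality, the conclusion of the claim holds with probability $e^{-o(N)}$. Boosting completes its proof.

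\smallskip
We now pass from the given law to the Gaussian one. Fix $\delta$ and couple the game to a tame game with constant $\Lambda$. If it is already Gaussian, leave it unchanged. For each counted configuration, let $E\subset I$ and $E'\subset J$ hold the $\lfloor\gamma N\rfloor$ largest coordinates of $x$ and $y$. The remaining coordinates are at most $2/\sqrt{\gamma N}$.

Round the restriction of $x$ to $E$ to zero if its norm is less than $\delta$. Otherwise round it to a $\delta$-net of the possible restrictions with norm at least $\delta$. Do the same for $y$. There are at most $e^{hN}$ outcomes $(E,E',\bar x,\bar y)$, where $h=C\gamma\ln(1/\gamma\delta)$. Choose $\gamma\le\delta^2$ so small that $h\le\delta$ and $\Lambda\sqrt h\le\delta$. Some deterministic outcome serves $e^{(s-2\delta)N}$ pairs, with error at most $C\delta$, with probability at least $e^{-2hN}$. By boosting it does so w.h.p.

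The reduced errors are also at most $C\delta$. Indeed,
\[
e^TAy^\circ=e^T(Ay-u{\bf 1})+u\sum_ie_i-e^TA\bar y,
\]
where $\sum e_i\le\sqrt{\gamma N}$, and the last term is a single random variable of bounded variance. In the diffuse case $\|e\|_\infty,\|e'\|_\infty\le\eta_N/\delta$, so the claim transfers this count to the Gaussian game.

In the Gaussian game, the reduced error depends only on the entries outside the rows $E$ and columns $E'$, and on the parts of $e^TA$, $e^TB$, $Ae'$, $Be'$ outside $E'$ and $E$. The joint law of these data does not depend on the choice of unit vectors $e,e'$. We may therefore make $\bar x$ and $\bar y$ constant on $E$ and $E'$, keeping their norms. Types change by $O(\sqrt\gamma)$.

Given these data, $(Ay)_E-(e^TAy^\circ)e$ is a centred Gaussian vector with covariance at most $4$ times the identity. Its norm is at most $3\sqrt{\gamma N}$ w.h.p., and the same holds for the columns. By Markov's inequality, w.h.p.\ at least half of the pairs carry a configuration with full error at most $C\sqrt\delta$. Restoring $|x|=|y|=1$ changes types by $O(\delta)$. As $\delta$ was arbitrary, $(s,\tau)$ is flatly abundant for the Gaussian law.

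Finally, apply the claim with $E=E'=\emptyset$ to pass from the Gaussian law to a tame approximation of any admissible law, and undo the coupling. \done

We turn to exact equilibria, beginning with two regularity estimates. The {\it gaps} of a configuration are the numbers $\sqrt Ny_j$ for $j\in J$, the numbers $(u-(Ay)_i)_+$ for $i\notin I$, the singular values of $A_{IJ}/\sqrt N$, and their analogues for the other player. A vector in $\R^N$ is $\theta$-{\it spread} if at least $\theta N$ of its coordinates have modulus at least $\theta/\sqrt N$. A vector that is not $\theta$-spread lies within distance $\theta$ of a $\theta N$-sparse vector.

\head{Lemma 6.} {\it Let the law be admissible and let $p>0$. There is $C$, depending only on the law, such that for fixed $\delta\in(0,1)$ and fixed sufficiently small $\theta$ the following hold w.h.p.

(a) The gaps $g$ of every $\delta$-equilibrium with $|u|,|v|\le N$ satisfy $\sum_g\ln_+\frac1{g+\delta}\le CN$.

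(b) If $|z|=1$ and $\sum_{i\in I}((Az)_i-u)^2\le\theta^2N$ for some $u$ and some $I$ with $|I|\ge pN/2$, then $z$ is $\theta$-spread. The same holds for $A^T$, $B$ and $B^T$.}

\head{Proof.} (a) The modulus of a minor is the product of the distances of its rows from the spans of the preceding rows. By (F2), such a distance $\Delta$ in codimension $d$ has $\E(\Delta/\sqrt d)^{-1/2}\le C$. Thus $\E|\det(A_{IJ}/\sqrt N)|^{-1/2}\le C^N$, and w.h.p.\ all these determinants exceed $e^{-CN}$ in modulus. Together with (F1), this handles the singular values.

For the other gaps let $W(r)=\max(1,|r|^{-1/2})$. With $r=Az/\sqrt N-u{\bf 1}$, define
\[
Q=\sum_{I,J,u}\ \int_{z\in\R^J,\ |z|\ge\sqrt N}\ \prod_{j\in J}e^{-|z_j|}W(z_j)\prod_{i\notin I}W(r_i)\prod_{i\in I}\frac{e^{-|r_i|/\delta}}{\delta}\,dz ,
\]
where $u$ runs over $\delta\mathbb Z\cap[-N,N]$. The $r_i$ are independent and have bounded densities by (F2). Hence $\E Q\le C^N$ for large $N$.

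Given a $\delta$-equilibrium, round $u$ and restrict the integral to the cube $\sqrt Ny+[0,\delta]^J$. Its volume cancels the factor $\delta^{-|I|}$. On the cube $|r_i|\le g_i+\delta h_i$ with $|h|\le5\sqrt N$, where we put $g_i=0$ for $i\in I$. Since $W(g+\delta h)\ge W(g+\delta)(1+h)^{-1/2}$, we obtain $Q\ge e^{-CN}\prod W(g+\delta)$. Markov's inequality finishes the proof.

(b) Here $|u|\le C/\sqrt p$. If $z$ is not spread, then $(z,u)$ is within $C\theta$ of one of $e^{C\theta\ln(1/\theta)N}$ fixed pairs $(z',u')$ with $|z'|\ge1/2$. For such a pair and a fixed $I$, the probability that $|(Az'-u'{\bf 1})_I|\le C\theta\sqrt N$ is at most $(C\theta/\sqrt p)^{pN/2}$. A union bound applies when $\theta$ is small. \done

The next estimate governs the slicing. Let $U$ have density $\cos^2(\pi r/2)$ on $[-1,1]$, and let
\[
\zeta=\sum_{n\ge0}2^{-n}U_n
\]
with independent copies $U_n$ of $U$. Bold letters denote vectors of $N$ independent copies.

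\head{Lemma 7.} {\it For every $c_0>0$ there are $c,C>0$ with the following property for large $N$. Let $\mu$ be a probability measure on pairs $(y,t)\in\R^N\times\R$ with $\sum y_j=\sqrt N$, $|y|\le1/c_0$ and $|t|\le T\le c\sqrt N$. Suppose that, for two independent samples, $y-y'$ is $c_0$-spread except with probability $e^{-c_0N}$. If $e^{-cN}\le h\le1$ and $1\le K\le(\ln N)^2$, then
\begin{equation}\label{slab}
\mu\big(|\boldsymbol\zeta\cdot y-t|\le h\big)\ \ge\ h\,e^{-C(T^2+K^3)}
\end{equation}
with probability at least $1-Ce^{-K}$.}

\head{Proof.} We first show that (\ref{slab}) has an analogue for most positions of the slab. Allow the exceptional probability to be $e^{-c_0N/2}$. Suppose that $|t|\le M$, where $M\ge1$, and that $\beta\le1/2$ satisfies $M^2\ln(1/\beta)\le cN$. We show that, with probability at least $1-3e^{-M^2}$,
\begin{equation}\label{most}
\mu\big(|{\bf U}\cdot y-t-r|\le h\big)\ge h\,\beta^{CM^2}
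\quad\mbox{for all $r\in[-M,M]$ outside a set of length $\beta M$.}
\end{equation}

Let $k_h$ be the triangular probability density on $[-h,h]$, and put
\[
g(r)=\int k_h({\bf U}\cdot y-t-r)\,d\mu .
\]
The left side of (\ref{most}) is at least $hg(r)$. The characteristic function of $U$ is bounded in modulus by $e^{-c\min(\xi^2,1)}$. As in the Fourier proof of the projection theorem \cite{Kau}, the assumption on $y-y'$ therefore gives
\[
\E|\hat g(\xi)|^2\le2|\hat k_h(\xi)|^2e^{-c'\min(\xi^2,N)} .
\]
Let $f$ be the entire function obtained from $g$ by keeping the frequencies $|\xi|\le\sqrt N$. Then
\[
\E\|g-f\|_2^2\le Ce^{-c'N}/h,\qquad \E\sup_{|z|\le20L}|f(z)|\le Ce^{CL^2}.
\]
Take $L$ to be a large multiple of $M$. By the inequalities of Markov and Hoeffding, each of the following fails with probability at most $e^{-M^2}$:
\[
\|g-f\|_2\le e^{-c'N/8},\qquad \sup_{|z|\le20L}|f(z)|\le e^{CM^2},\qquad \int_{-L}^Lg\ge\tfrac12 .
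\]
When they hold, $f\ge1/(8L)$ somewhere in $[-L,L]$. By (F4), $|f|\ge2\beta^{CM^2}$ outside a set of length $\beta M/2$. The set where $|g-f|>\beta^{CM^2}$ also has length at most $\beta M/2$, if $c$ is small. This proves (\ref{most}).

Next we use ${\bf U}_1,{\bf U}_2,\dots$ to reduce the targets $t$ to size $M_*=C_1K$, where $C_1\ge16$ is a large constant. Let $n_*\ge0$ be the least integer with $4^{n_*}M_*\ge2T$. First reveal all ${\bf U}_n$ with $n>n_*$ and absorb their contribution into $t$. By Hoeffding's and Markov's inequalities, with probability at least $1-Ce^{-K}$, half of the mass now has $|t|\le4^{n_*}M_*$. Condition $\mu$ on this set.

Then reveal ${\bf U}_1,\dots,{\bf U}_{n_*}$ in turn. Before step $n$ we have $|t|\le4^{n_*-n+1}M_*$. In units of $2^{-n}$ this bound is $M_n=2^{2n_*-n+2}M_*$. Apply (\ref{most}) with $M=M_n$, $\beta=1/16$ and $h=1$. Some $r$ with $|r|\le M_n/16$ is not exceptional. Hence, on a set of mass at least $e^{-CM_n^2}$, absorbing $2^{-n}{\bf U}_n\cdot y$ improves the bound on $|t|$ by a factor $4$. Condition on that set and continue.

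We have $\sum M_n^2\le C(T^2+K^2)$. The retained mass is therefore at least $e^{-C(T^2+K^2)}\ge e^{-c_0N/4}$, so the exceptional probability stays below $e^{-c_0N/2}$. The failure probabilities sum to at most $Ce^{-K}$.

It remains to use ${\bf U}={\bf U}_0$ at the particular position $r=0$. Let ${\cal B}$ be the set of values of ${\bf U}$ for which the present measure gives $\{|{\bf U}\cdot y-t|\le h\}$ mass less than $he^{-CK^3}$. Since $\sum y_j=\sqrt N$, subtracting $r{\bf 1}/\sqrt N$ from ${\bf U}$ subtracts $r$ from every ${\bf U}\cdot y$. So (\ref{most}), with $M=M_*$ and $\beta=e^{-2K}/M_*$, gives
\[
\int_0^1\PP\big({\bf U}-r{\bf 1}/\sqrt N\in{\cal B}\big)\,dr\le4e^{-2K}.
\]
The integrand is at most $4e^{-K}$ for some $r\le e^{-K}$. The square root of the density of ${\bf U}$ has derivative of $L^2$ norm $\pi/2$ in every unit direction. Thus $\PP({\bf U}\in{\cal B})^{1/2}\le2e^{-K/2}+\pi r/2$, which proves (\ref{slab}). \done

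\head{Proof of Proposition 5.} Every admissible law has a representation
\begin{equation}\label{mix}
(a,b)=(a^\circ,b^\circ)+\omega\,(\zeta,\zeta'),\qquad0<\omega\le1,
\end{equation}
where $\zeta,\zeta'$ are independent copies of $\zeta$, independent of the label $(a^\circ,b^\circ,\omega)$. Indeed, an almost everywhere continuous density is a countable positive combination of indicators of squares. Under each indicator we can fit a multiple of a rescaled density of $(\zeta,\zeta')$ that carries a fixed fraction of its mass. The remainder is again continuous almost everywhere, and we iterate.

Generate the payoffs by (\ref{mix}), and write $A^\circ=(a^\circ_{ij})$. We may assume $\epsilon<s$. The constants will be chosen in the order $\theta,\omega_0,\lambda,\epsilon_1,\ell_0,\ell_1$, and finally $\delta=2^{-5\ell_1}$. On ${\cal A}_\delta$, choose one $\delta$-equilibrium, called a {\it witness}, for each counted pair. We describe each step for $A$ and $y$. The same step is applied to $B^T$ and $x$.

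\smallskip\noindent{\it Step 1: separating the witnesses.} Suppose that two witnesses have $|y-y'|\le6\theta$. An index on which their supports disagree either has a gap at most $\sqrt\theta$ in one of them, or is one of $O(\theta N)$ further indices. This follows from (F1) and the bounds on the residuals. By Lemma 6(a), the supports disagree on at most $CN/\ln(1/\theta)$ indices.

Call $y'$ close to $y$ if it lies within $2\theta$ of $\R y+\{\theta N\mbox{-sparse vectors}\}$. The unit vectors close to $y$ can be covered by $e^{C\theta\ln(1/\theta)N}$ balls of radius $3\theta$. For small $\theta$, at most $e^{\epsilon N/4}$ witnesses are therefore close to a given one in $y$ or in $x$. Greedy selection leaves $e^{(s-\delta-\epsilon/4)N}$ witnesses, none of which is close to an earlier one. We also take $\theta$ small enough for Lemma 6(b).

Choose $\omega_0>0$ with $\PP(\omega<\omega_0)\le\theta/4$. W.h.p.\ each row and each column has at most $\theta N/2$ entries with $\omega_{ij}<\omega_0$.

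\smallskip\noindent{\it Step 2: withholding conditions.} For an integer $\ell$ put
\[
\rho=2^{-\ell},\qquad\chi=\frac{\epsilon_1}{\ell},\qquad\gamma=\frac{\epsilon_1^2}{\ell\ln\ell}.
\]
Let $D_\ell$ be the number of gaps of a witness that are at most $2^{-\ell}$. Lemma 6(a) gives $\sum_{\ell=2}^{\ell_1}D_\ell\le CN$. The series $\sum1/(\ell\ln\ell)$ diverges. So, if $\ell_1$ is large, every witness has $D_\ell\le\gamma N$ for some $\ell\in[\ell_0,\ell_1]$. Keep the witnesses with the most frequent such $\ell$.

For each $\ell\in[\ell_0,\ell_1]$ draw a set $R$ of rows and a set $R'$ of columns, including each index with probability $\chi$, independently of everything else. W.h.p.\ they have size at most $2\chi N$. We use the sets belonging to the chosen $\ell$.

Given the game and a witness, the following holds w.h.p.\ over $R$. For all $V\subset I^c$ and $V'\subset J$ of size at most $2\gamma N$,
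\begin{equation}\label{cond}
|(A^Tw)_{J\setminus V'}|\ge\rho^2\sqrt N|w|\qquad\mbox{whenever $w$ is supported on }(I\cup V)\setminus R .
\end{equation}

To see this, fix $V$ and $V'$. The left singular vectors of $A_{I\cup V,J\setminus V'}$ with singular value less than $\rho\sqrt N$, including the kernel, span a space of dimension at most $5\gamma N$. Every unit vector $w\in\R^{I\cup V}$ violating the inequality in (\ref{cond}) lies within $\rho$ of this space. It is also $\theta$-spread, by Lemma 6(b). For large $\ell_0$, the set of such vectors thus contains an $r$-net of size at most $e^{5\gamma N\ln\ell}$, where $r=\theta\sqrt{\theta\chi}/2$.

By Chernoff's bound, a spread vector has norm greater than $r$ on $R$, except with probability $e^{-\theta\chi N/8}$. There are at most $e^{C\epsilon_1\chi N}$ choices of $V$, $V'$ and a net point. For small $\epsilon_1$, a union bound shows that no violating vector vanishes on $R$. This is (\ref{cond}).

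By (F1) and Markov's inequality, a given witness also satisfies
\begin{equation}\label{targets}
\sum_{i\in R}\big((A^\circ y)_i-u\big)^2\le\sqrt\chi N
\end{equation}
with probability at least $1-C\sqrt\chi$. Hence, except with probability $C\ell_0^{-1/2}+o(1)$, at least half of the witnesses satisfy (\ref{cond}) and (\ref{targets}) for both players. We keep these. Their number $n$ is at least $e^{(s-\epsilon/2)N}$.

\smallskip\noindent{\it Step 3: replacing witnesses by polytopes.} For a witness, consider the following conditions on $z\in\R^J$:
\[
(Az)_i=u\ \ (i\in I\setminus R),\qquad(Az)_i\le u-\rho^5\ \ (i\notin I\cup R),\qquad\rho^5\le\sqrt Nz_j\le\sqrt Ny_j+1\ \ (j\in J).
\]
Let $w$ be the vector of signed violations of the row conditions, divided by $\sqrt N$. Let $w'$ be the vector of signed distances of the $z_j$ from their permitted intervals. Put $\Psi(z)=(|w|^2+|w'|^2)^{1/2}$, so that $\Psi(y)\le3\rho^5$.

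Suppose that $|z-y|\le\rho^2$. An inequality violated at $z$ either has gap at most $\rho$ at the witness, or has moved by at least $\rho/2$. So at most $\gamma N+36\rho^2N\le2\gamma N$ inequalities of each kind are violated. Where $\Psi>0$ we have $\Psi\nabla\Psi=(A^Tw)_J/\sqrt N+w'$, and (\ref{cond}) gives
\[
\Psi|\nabla\Psi|\ge\max\{\rho^2|w|,\ |w'|-3|w|\}\ge\rho^2\Psi/5 .
\]
A minimizer $y^*$ of $\Psi(z)+\rho^2|z-y|/10$ lies within $30\rho^3$ of $y$. The gradient bound forces $\Psi(y^*)=0$.

Fix $i_0\in I\setminus R$ and write $u(z)=(Az)_{i_0}$. Let ${\cal L}$ be the space of $z\in\R^J$ that are orthogonal to $y^*$ and have $Az$ constant on $I\setminus R$. By (\ref{cond}) its dimension is $d=|I\cap R|$. Define
\[
{\cal Y}=y^*+\big\{z\in{\cal L}:\ \sqrt N|z_j|\le\rho^5\ \mbox{for all }j,\quad|(Az)_i-u(z)|\le\rho^5\ \mbox{for all }i\notin R\big\}.
\]
Let ${\rm vol}$ denote $d$-dimensional volume divided by that of the unit ball.

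Take $z=\rho^{10}g/\sqrt N$, with $g$ standard Gaussian in ${\cal L}$. Each of the at most $2N$ slab conditions fails with probability at most $36\rho^{10}$. By (F3), all of them hold with probability at least $e^{-\chi N}$. Dividing by the maximum of the density of $z$ gives
\begin{equation}\label{vol}
{\rm vol}\,{\cal Y}\ge e^{-\chi N}\big(\rho^{20}d/eN\big)^{d/2}\ge e^{-C\epsilon_1N},
\end{equation}
with an absolute constant $C$.

We now have $n$ pairs of polytopes $({\cal X},{\cal Y})$ satisfying (\ref{vol}), each polytope lying within $\rho^2$ of its witness. For large $\ell_0$ they have these properties.
\begin{itemize}
\item[(P1)] Every $y\in{\cal Y}$ is nonnegative, is supported on $J$, and satisfies the conditions (\ref{NE}) for $i\notin R$ with value $u(y)$. After normalization, all types are within $\epsilon$ of $\tau$. In the flat case all points are diffuse for large $N$.
\item[(P2)] Every unit vector in the linear span of ${\cal Y}$ is $\theta$-spread, by Lemma 6(b).
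\item[(P3)] If $y$ lies in an earlier polytope and $y'$ in a later one, then $y'-\alpha y$ is $\theta$-spread for $0<\alpha\le8/(\omega_0\theta^2)$, by Step 1.
\item[(P4)] $\sum_{i\in R}((A^\circ y)_i-u(y))^2\le C\sqrt\chi N$ on ${\cal Y}$.
\end{itemize}

\smallskip\noindent{\it Step 4: restoring the withheld conditions.} Call the variables $\zeta_{ij}$ with $i\in R$ and $\zeta'_{ij}$ with $j\in R'$ {\it hidden}. They were used in finding the polytopes. However, the {\it existence} of $e^{(s-\epsilon/2)N}$ pairs of polytopes of the above form, satisfying (\ref{vol}) and (P1)--(P4), does not depend on them. We may therefore fix one of the finitely many values of $\ell$, condition on all variables that are not hidden, and choose such a family afresh whenever one exists. It suffices to show that it yields $e^{(s-\epsilon)N}$ NE with conditional probability $1-o(1)$, uniformly in the family.

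We follow the quantity
\[
{\cal V}=\sum{\rm vol}\,{\cal X}\ {\rm vol}\,{\cal Y},
\]
in which each term is at most one. At the cost of a factor $2^{4\chi N}$, we may assume that $I\cap R$ and $J\cap R'$ are the same for all pairs.

By (P4), the integers $T_i=1+\lceil|(A^\circ y)_i-u(y)|\rceil$, together with their analogues for $R'$, satisfy $\sum T_i^2\le C\sqrt\chi N$. There are at most $e^{C\sqrt\chi N}$ such lists. Choose the list that carries the most volume, and intersect the polytopes with the convex conditions $|(A^\circ y)_i-u(y)|\le T_i$ and their analogues. For small $\epsilon_1$ and large $\ell_0$ we still have ${\cal V}\ge ne^{-\lambda N/2}$.

Reveal the hidden rows of $A$ one at a time, and then the hidden columns of $B$. At row $i$, intersect each ${\cal Y}$ with $\{(Ay)_i=u(y)\}$ if $i\in I$, and with $\{(Ay)_i\le u(y)\}$ otherwise. In the first case the dimension $d$ drops by one. Intersections of the wrong dimension are discarded. We claim that, as long as ${\cal V}\ge ne^{-\lambda N}$, the new value ${\cal V}'$ satisfies
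\begin{equation}\label{step}
\PP\big({\cal V}'<e^{-C(T_i^2+K^3)}{\cal V}\ \big|\ \mbox{the past}\big)\le Ce^{-K},\qquad1\le K\le(\ln N)^2 .
\end{equation}
Here $C$ depends on $s,\theta,\omega_0$, but not on the later constants.

To prove (\ref{step}), ignore the points of ${\cal Y}$ within $e^{-2\lambda N}$ of its relative boundary. A convex subset of a unit ball has smaller surface area than the ball. So we ignore at most $nNe^{-2\lambda N}\le{\cal V}/2$ of the volume. Sample a pair and a point $y$ according to the remaining volume, and let $\mu$ be the law of
\[
\Big(\frac{(\omega_{ij}y_j)_j}{m},\ \frac{u(y)-(A^\circ y)_i}{m}\Big),\qquad m=N^{-1/2}\sum_j\omega_{ij}y_j .
\]
By (P2), $\omega_0\theta^2/4\le m\le2$. If $\lambda\le s/8$, two samples come from the same pair with probability at most $2/{\cal V}\le e^{-sN/4}$. By (P3), Lemma 7 applies with $c_0=c_0(s,\theta,\omega_0)$ and $T=CT_i$. We now fix $\lambda=\min\{s/8,\epsilon/2,c/4\}$, with $c$ from that lemma.

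For an inequality, (\ref{step}) follows from Lemma 7 with $h=1$ and $t$ replaced by $t-1$.

For an equality, take $h=e^{-4\lambda N}$, and let $L=C(T_i^2+K^3)$ be the exponent in (\ref{slab}). With probability at least $1-Ce^{-K}$, the points with $|(Ay)_i-u(y)|\le2h$ have mass at least $he^{-L}$.

Let $\Gamma\in\R^d$ be the gradient of $(Ay)_i-u(y)$ along ${\cal Y}$. Adjoin $y$ to an orthonormal basis of the directions of ${\cal Y}$. These directions are orthogonal to $y^*$, so the resulting $d+1$ vectors have least singular value at least $1/4$. By (P2), the least singular value remains bounded below when coordinate $j$ is multiplied by $\omega_{ij}$. Hence (F2) bounds the joint density of $((Ay)_i,\Gamma)$ by $C^{d+1}$, and for small $r$
\[
\PP\big(|(Ay)_i-u(y)|\le2h,\ |\Gamma|\le r\sqrt d\big)\le Chr .
\]
Take $r$ to be a small multiple of $e^{-L-K}$. By Markov's inequality, with probability at least $1-Ce^{-K}$, the points with $|(Ay)_i-u(y)|\le2h$ and $|\Gamma|>r\sqrt d$ have mass at least $he^{-L}/2$.

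Such a point is within $2h/(r\sqrt d)$ of the hyperplane. For large $\ell_0$ we have $L+K\le\lambda N$, so this distance is less than $e^{-2\lambda N}$. The projection of the point onto the hyperplane therefore lies in ${\cal Y}$. The volume of the unit ball in dimension $d$ is at least $d^{-1/2}$ times that in dimension $d-1$. Fubini's theorem now gives
\[
{\cal V}'\ge\frac r{4h}\cdot\frac{he^{-L}}2\cdot\frac{\cal V}2 ,
\]
which proves (\ref{step}).

Stop the process if ${\cal V}$ falls below $ne^{-\lambda N}$. By (\ref{step}), w.h.p.\ every step that is performed loses at most $C(T_i^2+K_i^3)$ in $\ln{\cal V}$, where the $K_i\le(\ln N)^2$ have uniformly exponential conditional tails. There are at most $4\chi N$ steps. Chebyshev's inequality for martingales gives $\sum K_i^3\le C\chi N$ w.h.p. The total loss is then at most $C\sqrt\chi N$, which is less than $\lambda N/2$ for large $\ell_0$. So the process does not stop.

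At the end every surviving polytope is a point, and ${\cal V}\ge e^{(s-\epsilon)N}$ is the number of surviving pairs. These pairs satisfy all of (\ref{NE}), and they are distinct after normalization by (P3). The total failure probability is at most $C\ell_0^{-1/2}+o(1)$, and $\ell_0$ can be taken arbitrarily large. \done

This completes the proof of Theorem 1. The same results simplify lower bounds. In the Gaussian game it is enough to find approximate equilibria with probability $e^{-o(N)}$, which requires no determinants. We do this at $\kappa=0$ by a conditional second moment calculation of the kind introduced in \cite{Bolt,DS}.

\head{Proof of Proposition 3.} Let $A,B$ be independent Gaussian matrices. Fix a small $p$, put $k=pN$, and let $0<\delta\le\sqrt p$. Constants $C$ are now absolute. Again we describe one player only.

There is an absolute $K_0$ such that w.h.p.\ some $m\in[1,2]^N$ has $\|Am\|_\infty\le K_0\sqrt N$. Otherwise a separating hyperplane gives a unit vector $w$ with
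\[
\tfrac32\,w^TA{\bf 1}-\tfrac12\|A^Tw\|_1>K_0\sqrt N\|w\|_1 ,
\]
so that $\|w\|_1\le5\sqrt N/K_0$. As $K_0$ grows, the Gaussian width of the set of such $w$ becomes an arbitrarily small multiple of $\sqrt N$. By symmetrization, contraction and concentration, w.h.p.\ all of them have $w^TA{\bf 1}\le N/10$ and $\|A^Tw\|_1\ge N/2$. This is a contradiction.

Projected gradient descent therefore finds $m\in[1,2]^N$ such that $Am/\sqrt N$ is within $\delta\sqrt N$ of $[-K_0,K_0]^N$, using a bounded number of multiplications by $A$ and $A^T$. Condition on the results of these multiplications, including $Am$. They determine $AP$ and $QA$, for orthogonal projections $P,Q$ of bounded rank. The remaining block is fresh: $Q^\perp AP^\perp=Q^\perp\tilde AP^\perp$, with $\tilde A$ standard Gaussian and independent of the conditioning.

Put $p_j=km_j/\sum_lm_l\in[p/2,2p]$. Sample $y_j=n_j\xi_j/\sqrt k$, with independent $n_j\sim{\rm Bernoulli}(p_j)$ and $\xi_j$ uniform on $[1,2]$. Let $y^\circ=y-\E y$ and $\sigma_y^2=\E|y^\circ|^2\in[2,7/3]$, and put $z=\tilde Ay^\circ/|y^\circ|$. The vector $A\,\E y$ is within $\delta\sqrt N$ of a vector $b$ with $\|b\|_\infty\le C\sqrt p$. Sample $x$ in the same way, using probabilities $p_i$ obtained from $B^T$.

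Let $\varphi,\Phi$ be the standard normal density and distribution function. Define $T,t_i,t_i'$ by
\[
\varphi(T)=\frac{pT}{10},\qquad t_i=T-\frac{b_i}{\sigma_y},\qquad(1-p_i)\frac{\varphi(t_i')}{\Phi(t_i')}=p_it_i .
\]
Then $T\to\infty$ as $p\to0$, while $T/2\le t_i'\le t_i$ and $1-\Phi(t_i')\le Cp$. At row $i$ define two probability densities with respect to the Gaussian measure,
\[
f_1(z)=\frac{{\bf 1}\{|z-t_i|\le\delta\}}{2\delta\varphi(z)},\qquad f_0(z)=\frac{{\bf 1}\{z\le t_i'\}}{\Phi(t_i')}.
\]
Let $Z$ be the average over $(x,y)$ of $\prod_if_{n_i}(z_i)$ times its column analogue, restricted by the following requirements and their analogues for the other player:
\[
\big||J|/k-1\big|,\ \ \big||y^\circ|-\sigma_y\big|\le N^{-1/4};\qquad\sqrt N|Py^\circ|,\ \ |QAy^\circ|,\ \ |Qz|\le N^{1/4}.
\]
Under the law weighted by the $f$'s, the $z_i$ are independent, centred and of bounded variance. The requirements therefore hold w.h.p.\ under this law, and $\E Z\to1$.

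The requirements also give $|(A-\tilde A)y^\circ|=o(\sqrt N)$, unless a matrix norm exceeds $3\sqrt N$, which has probability $e^{-cN}$. So every contributing $(x,y)$ yields a $C\delta$-equilibrium of bounded type, after we delete $o(N)$ strategies to equalize the supports and normalize.

To bound $\E Z^2$, take two replicas. Let them share $\alpha k$ rows and $\alpha'k$ columns of their supports. Let $q$ and $q'$ be the cosines of the angles between their vectors $x^\circ$ and between their vectors $y^\circ$. Put $r=\max(1-q,\delta^2)$ and $r'=\max(1-q',\delta^2)$. The definitions give
\[
-Cp\le q\le2\alpha+Cp,\qquad|x-\tilde x|^2\le5r,\qquad\alpha\ge1-3r .
\]
After averaging over $\tilde A$, row $i$ contributes $M_{q'}(n_i,\tilde n_i)=\E f_{n_i}(z)f_{\tilde n_i}(\tilde z)$, where $z,\tilde z$ are standard Gaussians with correlation $q'$. This factor is at most $1+Cp$ unless $n_i=\tilde n_i=1$. In that case the bivariate normal density gives
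\begin{equation}\label{M11}
M_{q'}(1,1)\le\frac C{\sqrt{r'}}\exp\Big(\frac{q'_+T^2}{1+q'_+}\Big)\le\frac C{pT\sqrt{r'}} .
\end{equation}

Suppose first that $\max(\alpha,\alpha')\ge1/25$. Given $x$, the probability that $\tilde x$ shares $\alpha k$ rows with it and has $|x-\tilde x|^2\le5r$ is at most $C^k(p\sqrt r)^{\alpha k}$. Group $r$ and $r'$ dyadically. Each class contributes at most
\[
C^k\,T^{-(\alpha+\alpha')k}\,r^{(\alpha-\alpha')k/2}\,r'^{(\alpha'-\alpha)k/2}\le C^kT^{-k/25},
\]
since $\alpha-\alpha'\ge-3r-o(1)$, likewise $\alpha'-\alpha\ge-3r'-o(1)$, and $r^{-r}$ is bounded. For small $p$, the total contribution of this region is at most $e^{-k}$.

In the remaining region $|q|,|q'|\le1/10$. Let $\|f\|_*^2=\sum_l10^{-l}\hat f_l^2$, where the $\hat f_l$ are the Hermite coefficients of $f$. By (\ref{M11}) and Mehler's formula, $\|f_1\|_*\le Cp^{-1/11}$. By hypercontractivity, $\|f_0-1\|_*\le\|f_0-1\|_{11/10}\le Cp^{10/11}$.

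Put $X_i=\sqrt k\,x_i^\circ$ and $F_l(z)=\E[X_i^lf_{n_i}(z)]$. Then $F_0-1$, $F_1$ and $F_2$ all have $*$-norm at most $Cp^{10/11}$. The function $F_1$ has no Hermite coefficient of order $0$. By the choice of $t_i'$, the function $F_0-1$ has none of order $0$ or $1$. Use $e^{qX\tilde X}\le1+qX\tilde X+Cq^2X^2\tilde X^2$ and Mehler's formula. For fixed numbers $|q|,|q'|\le1/10$ we obtain
\[
\E\big[M_{q'}(n_i,\tilde n_i)\,e^{qX_i\tilde X_i}\big]\le1+Cp^{20/11}(q^2+q'^2).
\]
For replicas with cosine $q$ we have $\sum_iX_i\tilde X_i=k(\sigma_x^2q+o(1))$. Moreover, $\ln M_q$ is Lipschitz in $q$ on this region. A cell of side $\eta$ around $(q,q')$ thus contributes at most
\[
\exp\Big(N\big[(Cp^{20/11}-2p)(q^2+q'^2)+O(\eta)+o(1)\big]\Big).
\]
For small $p$, letting $\eta\to0$ shows that $\E Z^2\le e^{o(N)}$.

By the Paley--Zygmund inequality, $Z\ge1/2$ with probability $e^{-o(N)}$. Write $Z=\sum Z_{IJ}$ according to the supports. Replicas with equal supports belong to the first region, so $\sum Z_{IJ}^2\le e^{-k/2}$ except with probability $e^{-k/2}$. By the Cauchy--Schwarz inequality, at least $e^{k/2}/4$ pairs contribute, with probability $e^{-o(N)}$.

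Now let $\delta\to0$ slowly with $N$, and pigeonhole on the type. Every subsequence has a further subsequence and a type $\tau$ along which, with $s=p/3$, each event ${\cal A}_\delta$ has probability $e^{-o(N)}$. By boosting, $(p/3,\tau)$ is abundant. Proposition 5 gives $\liminf\bar S_N(0)\ge p/3$. The statement for other laws follows from Corollary 2. \done

In conclusion, for admissible payoff laws the spectrum of Nash equilibria is, at the exponential scale, the same in almost every large game. Its diffuse part depends on the law through $\kappa$ alone and coincides with the whole Gaussian spectrum. Applying Theorem 1(a) to a game and its copy with the players exchanged shows also that the diffuse spectrum of a single typical game is symmetric between the players, even when their payoffs have different distributions.

Several questions remain. We have not shown that $\bar S_N(\kappa)$ converges or agrees with the replica value, and we have proved its positivity only at $\kappa=0$. Symmetry of the spectrum does not by itself place its maximum at equal payoffs. The cases $\kappa=\pm1$ and discrete payoffs are not covered, and we do not know whether some non-Gaussian law has exponentially more localized equilibria than diffuse ones.

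\end{document}
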